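# Learning from Human-Timed Directional Corrections: Quasi-Polynomial Bounds for a Waypoint Robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Murphey, Lu and Mou use cutting planes to learn a weighted sum of $r$ known features from directional corrections. Their iteration bound depends on neither the horizon nor the times at which the human intervenes. This paper asks how much of that guarantee survives when the features are numerous or unknown. We study a robot on a line that chooses $N\ge 6$ waypoints, with a known quadratic smoothness cost and an unknown potential of bounded slope and curvature at most $1/(100(N+2)^2)$. A correction pushes one waypoint in its descent direction. The human may pick any waypoint whose cost derivative exceeds $\epsilon$ in magnitude. For fixed $N$ and $\epsilon\to0$, we prove that the worst-case number of corrections lies between $(\log 1/\epsilon)^{\log_2N-O(1)}$ and $(\log 1/\epsilon)^{2\log_2N+O(1)}$. The lower bound holds for every randomized robot, against a truthful, memoryless human whose rule is public. With uniformly random correction times, $O(N\log(N/\epsilon))$ corrections suffice. For weighted features, we show that no bound of the form $r^{1-\delta}\,\mathrm{poly}(N,\log 1/\epsilon)$ is possible for any $\delta>0$.

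## I. Introduction

A user who cannot demonstrate a good motion can often still say which way a robot should have moved. Jin, Murphey, Lu and Mou [1] turn such directional corrections into a learning method. The unknown cost is a weighted sum of $r$ given features, and each correction removes a half-space of weights. Their Theorem 1 allows $O(r^2\log(1/\epsilon))$ iterations for reducing a weight box of unit radius to volume $(2\epsilon)^r$. Two questions arise when one tries to strengthen this guarantee.

First, must the number of corrections grow with the number of features? A rich cost model can have far more weights than the trajectory has coordinates. Moreover, [1] observes that trajectories converge sooner than weights. One might therefore hope for a bound that is polynomial in the horizon and in $\log(1/\epsilon)$, with no feature list at all. Counting the bits in the desired trajectory does not exclude this.

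Second, does it matter who chooses the correction time? The theory in [1] permits any time, its simulations draw the time at random, and its user study leaves the choice to the user.

We answer both questions for a robot that places $N$ waypoints on a line under a strongly convex, nearly quadratic cost. The only unknown is one function of one variable. With random correction times, features are unnecessary. With times chosen by the human, the worst-case number of corrections is quasi-polynomial: the exponent of $\log(1/\epsilon)$ grows like $\log N$.

### A. Related Work

*1) Learning from Corrections:* Methods based on magnitude corrections [2], [3], the directional method [1], and its extension to safety constraints [4] all use finitely many given features. Bounding mistakes by cutting a parameter space goes back to Maass and Turán [5]. With the center of gravity, which is discussed in [1, Appendix C], this argument gives $O(r\log(1/\epsilon))$ corrections. We recall it as Proposition 1 and use it as the benchmark.

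*2) Optimization from Signs:* If the learner may ask for the sign of any directional derivative, smooth convex minimization takes a number of queries polynomial in the dimension and in $\log(1/\epsilon)$ [6]. Anikin et al. [7] shrink boxes using the signs of all partial derivatives, under diagonal dominance. Our basic update is of that kind. In both works the learner has access to every coordinate, whereas here the human decides which one is reported.

*3) Search with an Adversarial Reporter:* The closest earlier separation we know is due to Bei, Chen and Zhang [8]. They solve a hidden nondegenerate linear program in polynomial time when the index of a most violated constraint is reported. When an arbitrary violated index is reported, they prove a lower bound exponential in the dimension. Their difficulty comes from systems that may be infeasible. Our systems always have a unique solution, and each equation involves only three consecutive variables.

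Forcing one binary search inside every step of another is the idea behind the $\Omega(\log^2)$ bound for Tarski fixed points [9]. We also use the nested dissection ordering [10], the compression method of Gennaro and Trevisan [11], and Warren's bound on sign patterns [12], [13].

### B. Contributions

The following results concern the model of Section II, with scalar waypoints, a potential of small curvature, and one corrected waypoint per iteration.

(I) We prove a lower bound for all robots (Theorem 1). For fixed $N$, it grows as $(\log 1/\epsilon)^{\log_2N-O(1)}$ when the features are unrestricted. With $r$ features, it is of order $r/(N\log N)$ until it reaches that value. Thus the linear dependence on $r$ cannot be lowered to a smaller power, even when $r$ is superpolynomial in the size of the trajectory.

(II) We give a deterministic algorithm that uses no features and needs at most $(N\log(1/\epsilon))^{O(\log N)}$ corrections from any valid human (Theorem 2). Its exponent of $\log(1/\epsilon)$ is $2\log_2N+O(1)$. The order of the exponent is therefore settled, and a factor of two in it remains open.

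Section II formulates the problem. Section III proves the lower bound, Section IV develops the algorithm, and Section V concludes. The appendices contain one deferred proof and a discussion of scope.

## II. Problem Formulation

Consider a robot whose input is its next position: $x_{t+1}=u_t\in\mathbb R$ for $t=0,\dots,N-1$, with $x_0=0$. The *waypoints* are $x_1,\dots,x_N$, and $x_{N+1}=N+1$ denotes a fixed goal. The running cost is $\frac12(u_t-x_t)^2+V(u_t)$ and the final cost is $\frac12(x_{N+1}-x_N)^2$, so that

$$J(x)=\frac12\sum_{t=0}^{N}(x_{t+1}-x_t)^2+\sum_{t=1}^N V(x_t).\tag{1}$$

Throughout, $0<\epsilon<1$ and

$$n=N+2,\qquad \eta=\frac1{100n^2},\qquad L=\ln(1/\epsilon).$$

The potential $V$ is *admissible* if $|V'|\le1$ and $V'$ is $\eta$-Lipschitz. The derivative of $J$ with respect to the input $u_{t-1}=x_t$ is

$$g_t(x)=y_t(x)+V'(x_t),\qquad y_t(x)=2x_t-x_{t-1}-x_{t+1}.\tag{2}$$

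At each iteration, the robot executes a trajectory $x$ of its choice. A *valid* human accepts it if $|g_t(x)|\le\epsilon$ for every $t$, and the process then ends. Otherwise the human returns any pair $(t,\sigma)$ with $\sigma\in\{-1,1\}$ and

$$-\sigma\,g_t(x)>\epsilon.\tag{3}$$

This is assumption (4) of [1] for a correction at one time step, with the threshold $0$ raised to $\epsilon$.

The **problem of interest** is to determine how many corrections the robot needs for the worst admissible potential and the worst valid human.

**Remark 1.** The quadratic part of (1) has smallest Hessian eigenvalue at least $4/(N+1)^2>\eta$. Hence $J$ is strongly convex and has a unique minimizer $x^*$. Comparison with a parabola gives

$$\|z\|_\infty\le\frac{n^2}{8}\max_{1\le t\le N}|y_t(z)|\qquad\text{when }z_0=z_{N+1}=0.\tag{4}$$

It follows that an accepted trajectory is within $n^2\epsilon$ of $x^*$ in the maximum norm. Conversely, (2) shows that every trajectory within $\epsilon/5$ of $x^*$ is accepted.

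In the weighted-feature setting, the robot also knows that $V=\langle\theta^*,\phi\rangle$ for a given $\phi:\mathbb R\to\mathbb R^r$ and some $\|\theta^*\|_2\le1$. We call $\phi$ *admissible* if all these potentials are admissible. The following bound is standard.

**Proposition 1.** *For an admissible $\phi$ and any valid human, the cutting-plane method of [1], started from the unit ball and using centers of gravity, receives at most $2.2\,r\ln(2/\epsilon)$ corrections.*

*Proof.* The planned trajectory has zero gradient under the current guess, so each cut passes through the center of gravity. By Grünbaum's inequality [14], it keeps at most a fraction $1-1/e$ of the volume. Since $\|\phi'\|_2\le1$, condition (3) shows that no cut removes a weight within distance $\epsilon$ of $\theta^*$. The search space therefore always contains a ball of radius $\epsilon/2$. After $k$ corrections, $(1-1/e)^k\ge(\epsilon/2)^r$. ∎

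## III. Main Lower Bound and its Geometric Interpretation

This section proves the following result.

**Theorem 1.** *Let $N\ge6$, $L\ge3$ and $r\ge1$. Set*

$$D=\lfloor\log_2n\rfloor-1,\qquad b=\frac{L}{300D^2\ln L},\qquad Q=\left\lfloor\frac1N\min\Big\{\frac r{50D},\ b^D\Big\}\right\rfloor .$$

*There are an admissible $\phi:\mathbb R\to\mathbb R^r$, a distribution of $\theta^*$ on the unit ball, and a valid, deterministic, memoryless human with the following property. Every robot receives at least $Q$ corrections with probability at least $0.9$. This holds even if the robot is randomized and knows $\phi$, the distribution and the human's rule.*

We may assume $Q\ge1$. Put $Z=NQ$ and $M=\epsilon^{-1/(2D+1)}$. Then $6\le Z\le b^D\le L^D$, so $b>1$ and

$$M\ge e^{L/(3D)}\ge Z^{100b}\ge Z^{100}.\tag{5}$$

### A. Construction of the Features and the Human

*Levels.* A block of level $0$ is empty. A block of level $j\ge1$ consists, from left to right, of a block of level $j-1$, a *middle pair* of waypoints, and another block of level $j-1$. The two waypoints of the middle pair have *level* $j$.

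We arrange the first $2^{D+1}-2\le N$ waypoints as a block of level $D$. Any remaining waypoints have level $D+1$. For $N=14$, the levels are

$$1,1,2,2,1,1,3,3,1,1,2,2,1,1.$$

For $1\le j\le D$, define an amplitude, a grid spacing and a precision by

$$R_j=M^{-2(D-j+1)},\qquad h_j=2R_j/\eta,\qquad \tau_j=R_j/M.$$

Then $\tau_j\ge\tau_1=\epsilon$, and $h_j\le1/8$ by (5).

*Features.* A waypoint $t$ of level $j\le D$ owns the *knots* $p=t+\nu h_j$, where $\nu\in\mathbb Z$ and $|\nu|h_j\le1/4$. Its *cells* are the intervals $[p,p+h_j)$ between consecutive knots. There are at most $N/h_1\le M^{2D}$ knots in total.

Let $r_0=50DZ\le r$. We use $r_0$ features and set any others to zero. Each knot $p$ receives a vector $\omega_p$ in the unit ball of $\mathbb R^{r_0}$. Writing $j(p)$ for the level of its owner, we define $\phi$ by $\phi(0)=0$ and

$$\phi'(\xi)=\sum_pR_{j(p)}\,\omega_p\max\Big\{0,\ 1-\frac{|\xi-p|}{h_{j(p)}}\Big\}.$$

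For $V=\langle\theta,\phi\rangle$, the derivative $V'$ is affine on each cell. Its value at the knot $p$ is $R_{j(p)}c_p$, where $c_p=\langle\theta,\omega_p\rangle$ is the *coefficient* of $p$.

The terms belonging to different waypoints have disjoint supports. If $\|\theta\|_2\le1$, those of a level-$j$ waypoint sum to a function of magnitude at most $R_j$ and slope at most $2R_j/h_j=\eta$. Thus $\phi$ is admissible.

We draw $\theta$ from the Gaussian distribution $\mathcal N(0,I/(10r_0))$. By Markov's inequality, the event $\mathcal E=\{\|\theta\|_2\le1\}$ has probability at least $0.9$. The distribution in Theorem 1 is this Gaussian conditioned on $\mathcal E$. Probabilities below refer to the unconditioned Gaussian unless stated otherwise.

**Lemma 1.** *The vectors $\omega_p$ can be chosen so that the following holds. Suppose a deterministic procedure adaptively reads at most $2Z$ coefficients and then guesses an unread one. Conditional on what it has read, its guess is within $2/M$ of that coefficient with probability at most $M^{-1/2}$.*

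The proof is in Appendix A. We fix such vectors.

*The human.* Call $x$ *kinked* if $|y_t(x)|>1/n^2$ for some waypoint $t$. The human applies this rule:

1. If $x$ is kinked, correct the first such $t$ with $\sigma=-\operatorname{sign}y_t(x)$.
2. Otherwise, scan the waypoints by increasing level, and from left to right within a level. Correct the first one with $|g_t(x)|>\epsilon$, using $\sigma=-\operatorname{sign}g_t(x)$. Accept if there is none.

On $\mathcal E$ this rule is valid, because $|V'|+\epsilon\le2M^{-2}\le1/n^2$.

If $x$ is not kinked, (4) gives $|x_t-t|\le1/8$. Each waypoint of level at most $D$ then lies in one of its own cells, and $g_t(x)$ involves only the two coefficients at the ends of that cell. At level $D+1$, it involves none.

### B. Geometric Interpretation

To receive information about a middle pair, the robot must first satisfy the human on both adjacent blocks. The trajectory is then almost straight on each of them. Testing a substantially different bend at the middle pair moves at least one straight piece across many of its own cells, into an unexplored part of the potential. This suggests that one search at level $j$ requires many searches at level $j-1$.

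The robot can, however, store solved positions and combine them in many ways. The proof must show that this reuse saves little.

Fix a deterministic robot. Run it for $Q$ iterations or until acceptance, and let $x^k$ be its trajectory at iteration $k$.

**Definition 1.** Let $1\le j\le D$. Iteration $k$ *reaches level* $j$ if $x^k$ is not kinked and $|g_i(x^k)|\le\epsilon$ for all waypoints $i$ of level below $j$. For a waypoint $t$ of level $j$, the pair $(k,t)$ is a *hit* if iteration $k$ reaches level $j$ and $|g_t(x^k)|\le\tau_j$. Its *position* is $x_t^k$. The hit is *fresh* if no earlier hit at $t$ has its position within $2h_j$ of $x^k_t$.

Let $S_j\le Z$ be the number of fresh hits at level $j$, and set $S_0=Z$. The next lemma says that fresh hits at one level nearly determine the tests made at the next.

**Lemma 2.** *Let $t$ have level $j$, with $2\le j\le D$. There are four waypoints of level $j-1$ and linear forms $X_t,Y_t$ on $\mathbb R^4$, all depending only on $t$, with the following property on $\mathcal E$.*

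*Suppose iteration $k$ reaches level $j$. For each of the four waypoints, take its fresh hit in iterations $1,\dots,k$ that is closest to its current position. Let $z\in\mathbb R^4$ list the positions of these hits. Then*

$$|X_t(z)-x_t^k|+|Y_t(z)-y_t(x^k)|\le\tau_j.$$

*Proof.* Write $x=x^k$, and let $(a,a+1)$ be the middle pair containing $t$. The four waypoints are the middle pairs of the two adjacent blocks of level $j-1$.

Each of them has a hit at iteration $k$, since $\epsilon\le\tau_{j-1}$. A hit that is not fresh lies within $2h_{j-1}$ of an earlier hit. Repeating this step, we find a fresh hit within $2Qh_{j-1}$ of each of the four current positions.

Let $(s,s+1)$ be the middle pair of the left block. Every waypoint $l$ of that block satisfies $|y_l(x)|\le\epsilon+R_{j-1}\le2R_{j-1}$. For $i\in\{a-1,a\}$,

$$x_i=x_s+(i-s)(x_{s+1}-x_s)-\sum_{s<l<i}(i-l)\,y_l(x).$$

Drop the sum, and replace $x_s,x_{s+1}$ by the corresponding entries of $z$. This gives a linear estimate of $x_i$ with error at most

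$$N^2R_{j-1}+4NQh_{j-1}\le1500Z^3R_{j-1}.$$

The right block gives estimates of $x_{a+1}$ and $x_{a+2}$ with the same error.

Let $X_t$ be the estimate of $x_t$, and obtain $Y_t$ by substituting the estimates into $y_t$. By (5), their combined error is at most $7500Z^3R_{j-1}\le MR_{j-1}=\tau_j$. ∎

### C. Counting the Corrections

We use Warren's theorem in the form given in [13]. If $q\ge v$, then $q$ real polynomials of degree at most $d$ in $v$ variables take at most $(8edq/v)^v$ sign patterns in $\{-,0,+\}^q$. For $d=2$ the number is therefore at most $(44q)^v$, which also holds trivially when $q<v$.

**Lemma 3.** *For $1\le j\le D$,*

$$\Pr\big[\mathcal E,\ S_j\ge1,\ S_{j-1}\le bS_j\big]\le\frac1{Z^2-1}.$$

*Proof.* Fix integers $1\le S,S'\le Z$ with $S'\le bS$. Consider a weight in $\mathcal E$ for which $S_j=S$ and $S_{j-1}=S'$. We construct a short advice string from which a decoder can replay the interaction and guess $S$ coefficients before reading them.

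*Step 1: Targets.* The *target* of a fresh level-$j$ hit is the nearest endpoint of the cell containing its position, with ties broken to the left. Fresh hits at the same waypoint are more than $2h_j$ apart. Hence the $S$ targets are distinct, and no cell has two targets as endpoints.

Call a pair $(k,t)$ *blocked* if all of the following hold:

- waypoint $t$ has level $j$;
- iteration $k$ reaches level $j$;
- an endpoint of the cell containing $x_t^k$ is the target of a fresh hit that occurs after iteration $k$.

In that case $x_t^k$ is within $1.5h_j$ of the later fresh hit. So $(k,t)$ is not a hit, and

$$|g_t(x^k)|>\tau_j\ge\epsilon\qquad\text{for every blocked pair.}\tag{6}$$

*Step 2: Advice that locates the targets.* For each fresh level-$j$ hit, record its waypoint $t$ and its iteration. Also record the first iteration that reaches level $j$ with $x_t$ in a cell having the target as an endpoint, and which endpoint that is. There are at most $(2NQ^2)^S\le Z^{2S}$ such records.

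*Step 3: Advice that gives the blocked signs.* If $j=1$, list one sign for every iteration and waypoint, choosing it correctly at blocked pairs. There are $2^Z=2^{S'}$ such lists.

If $j\ge2$, introduce variables $z_1,\dots,z_{S'}$ and $\alpha_\ell,\beta_\ell$ for $1\le\ell\le2S$. For every level-$j$ waypoint $t$, every $\iota\in\{1,\dots,S'\}^4$ and every $\ell$, form the polynomial

$$F_{t,\iota,\ell}=Y_t(z_\iota)+\alpha_\ell X_t(z_\iota)+\beta_\ell ,$$

where $z_\iota$ lists the four variables indexed by $\iota$. This family depends only on $j,S,S'$. It has at most $2Z^6$ members, each of degree at most two. Its number of sign patterns is thus at most

$$(88Z^6)^{S'+4S}\le Z^{9(S'+4S)}.$$

The advice is the sign pattern at the following point. The $z_i$ are the positions of the fresh level-$(j-1)$ hits, ordered by iteration and then by waypoint. The index $\ell$ runs over the left and right sides of the targets, in the order of Step 2. The function $\alpha_\ell\xi+\beta_\ell$ is the affine piece of $V'(\xi)$ on that side.

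For a blocked pair $(k,t)$, choose $\iota$ as in Lemma 2, and choose $\ell$ according to the cell containing $x_t^k$. Since $|\alpha_\ell|\le1$, Lemma 2 gives $|F_{t,\iota,\ell}-g_t(x^k)|\le\tau_j$. By (6), the two numbers have the same sign.

For every $j$, the complete advice belongs to a fixed set of at most $Z^{9S'+38S}\le Z^{47bS}$ strings.

*Step 4: The decoder.* The decoder simulates the robot. It answers a kinked trajectory without reading anything.

For any other trajectory, it reads the coefficients needed to compute $g_i$ at all waypoints of level different from $j$. It then knows whether the iteration reaches level $j$, and it knows all lower-level fresh hits so far. If level $j$ is not reached, this already determines the human's answer.

If level $j$ is reached, the decoder uses Step 2 to identify any targets that it meets for the first time. It then treats each level-$j$ waypoint $t$ as follows.

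- If $(k,t)$ is blocked, it takes the sign of $g_t$ from Step 3. By (6), it also knows that $|g_t|>\epsilon$.
- If $(k,t)$ is a recorded fresh hit, it reads the coefficient at the other end of the cell. As its guess for the target's coefficient, it takes the value that would make $g_t=0$. It then reads that coefficient and computes $g_t$.
- In every other case, it reads both coefficients and computes $g_t$.

These data determine the human's answer. By induction on the iterations, the correct advice reproduces the entire interaction, and no target is read before it is guessed. At a fresh hit, the target's coefficient enters $g_t$ with a factor of at least $R_j/2$, while $|g_t|\le R_j/M$. Hence all $S$ guesses are within $2/M$.

*Step 5: Union bound.* Now fix any advice string. Let the decoder abort if it cannot follow the advice, or if it is about to guess a coefficient that it has already read. It reads at most $2NQ=2Z$ coefficients. It also reads each coefficient immediately after guessing it, so the success of earlier guesses is determined by what it has read.

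By Lemma 1 and (5), it makes $S$ successful guesses with probability at most $M^{-S/2}\le Z^{-50bS}$. Summing over advice strings gives

$$\Pr[\mathcal E,\ S_j=S,\ S_{j-1}=S']\le Z^{-3bS}\le Z^{-3S}.$$

Finally, $S_j\ge1$ implies $1\le S_{j-1}\le Z$. The total probability is at most $\sum_{S\ge1}Z^{1-3S}\le1/(Z^2-1)$. ∎

*Proof of Theorem 1.* Suppose $\mathcal E$ holds and a trajectory is accepted within $Q$ iterations. That iteration contains a hit at level $D$, so $S_D\ge1$. If none of the events in Lemma 3 occurs, then

$$Z=S_0>bS_1>\dots>b^DS_D\ge b^D,$$

which contradicts $Z\le b^D$.

Conditional on $\mathcal E$, acceptance within $Q$ iterations therefore has probability at most $D/(0.9(Z^2-1))$. This is below $0.1$, because $D\le N/3$ and $Z\ge N\ge6$. For a randomized robot, fix its random choices and average. ∎

## IV. Algorithm Implementation and Convergence Analysis

We now construct a robot that uses no features. It keeps a *radius* $w_t$ bounding each $|g_t|$, and it shrinks these radii by moves that are confined to short parts of the trajectory.

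### A. Local Update for Each Directional Correction

Below, an interval is a set of consecutive integers in $\{0,\dots,N+1\}$, and $|I|$ is its cardinality. Displacements are extended by zero outside this range.

**Lemma 4.** *Let $t,s,s'$ be distinct points of an interval $I$. There is a displacement $v$ that vanishes outside $I$ and at both ends of $I$, and satisfies*

$$y_t(v)=1,\qquad y_i(v)=0\ \text{ for }i\notin\{t,s,s'\},\qquad \|v\|_\infty,\ \|y(v)\|_\infty\le|I|.$$

*Proof.* Sort the three points, and let $\alpha,\beta$ be the gaps between them. Take the tent that vanishes at the outer points and has height $\alpha\beta$ at the middle point. Its only nonzero $y$-values are $-\beta$, $\alpha+\beta$ and $-\alpha$, at the three points. Divide the tent by its $y$-value at $t$, which has magnitude at least $\min\{\alpha,\beta\}\ge1$. ∎

We call $s,s'$ the *anchors*. Adding a multiple of $v$ to a trajectory leaves $g_i$ unchanged for every $i\notin I$.

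Let $U\subseteq I\setminus\{s,s'\}$ be a set of waypoints with positive radii. An *update* at $t\in U$ with sign $\sigma$ performs the simultaneous assignments

$$x\leftarrow x+0.45\,\sigma w_tv,\qquad w_t\leftarrow0.6\,w_t,\qquad w_i\leftarrow w_i+\frac{w_t}{10n}\quad(i\in U\setminus\{t\}).\tag{7}$$

**Lemma 5.** *(a) For every $P\subseteq U$ containing $t$, the update lowers $\sum_{i\in P}w_i$ by at least $0.3w_t$.*

*(b) Suppose that $|g_i(x)|\le w_i$ for all $i\in U$ and that $\sigma g_t(x)\le w_t/10$. Then $|g_i(x)|\le w_i$ still holds on $U$ after the update.*

*Proof.* The radius at $t$ loses $0.4w_t$, and the others gain at most $0.1w_t$ in total. This proves (a).

For (b), the change in $y_t$ moves $\sigma g_t$ from $[-w_t,0.1w_t]$ into $[-0.55w_t,0.55w_t]$. No other $y_i$ with $i\in U$ changes. Each $V'(x_i)$ changes by at most $0.45\eta nw_t\le w_t/(100n)$. ∎

This update alone handles the random timing used in the simulations of [1].

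**Proposition 2.** *Let $V$ be admissible. Suppose that at each iteration the human draws $t$ uniformly and independently, and reports it with a sign $\sigma$ satisfying $\sigma g_t\le0$. After $\lceil4N\ln(10N/\epsilon)\rceil$ corrections, the robot can ensure $\max_t|g_t|\le\epsilon$ with probability at least $0.9$.*

*Proof.* Start from $x_t=t$ and $w_t=1$. Apply (7) with $U=\{1,\dots,N\}$ and anchors $0,N+1$. By Lemma 5, the radii remain valid bounds, and their expected sum after $k$ corrections is at most $N(1-0.3/N)^k$. Markov's inequality gives the claim. ∎

### B. Outline of the Algorithm

A human who chooses the time may insist on waypoints with tiny radii before mentioning one with a large radius. The large update then erases the accuracy gained elsewhere. To limit this loss, the algorithm delegates waypoints with small radii to the two halves of the interval. Each half uses its least accurate points as anchors.

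> **Main Algorithm: Refine$(I,s,s',U,w)$**
>
> If $U$ is empty, do nothing. Otherwise, split $I$ into two consecutive halves whose sizes differ by at most one. Give $s$ and $s'$ radius $\infty$, and repeat the following *phase*.
>
> **Step 1:** In each half $H$ containing at least two points of $U\cup\{s,s'\}$, select two such points of largest radius. Let $\rho_H$ be the smaller of their radii. Let $U_H$ consist of the unselected points $i\in U\cap H$ with $w_i\le\eta\rho_H$. Start a child call on $H$, with the selected anchors, the set $U_H$ and a private copy of its radii. For any other half, put $U_H=\emptyset$.
>
> **Step 2:** Pass every correction at a point of $U_H$ to the corresponding child. Continue until a correction $(t,\sigma)$ arrives at a point of $U$ that belongs to neither $U_H$.
>
> **Step 3:** Terminate the children and all their descendants, and undo their moves. Apply the update (7) at $t$, with sign $\sigma$ and anchors $s,s'$.

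The robot starts from $x_t=t$ and $w_t=1$. It calls Refine on $I=\{0,\dots,N+1\}$, with anchors $0,N+1$ and $U=\{1,\dots,N\}$. All calls act on one shared trajectory, which is executed at each iteration. Every correction causes exactly one update.

While a call is active, its ancestors make no moves, and moves on disjoint intervals do not affect the derivatives on its interval. The *base trajectory* $\bar x$ of a call is the current trajectory with the moves of its descendants undone.

### C. Convergence and Termination

**Lemma 6.** *Every call maintains $|g_i(\bar x)|\le w_i$ on its set $U$. Each of its updates occurs at a point with $w_t>\epsilon/2$.*

*Proof.* We first bound the net displacement $\delta$ made by a call and its descendants. Let $W$ be the initial sum of its radii on $U$. We claim that $y(\delta)$ is supported on $U\cup\{s,s'\}$ and that

$$\|\delta\|_\infty,\ \|y(\delta)\|_\infty\le5|I|W.\tag{8}$$

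The support statement follows from Lemma 4, since descendants use only points of that set.

By Lemma 5(a), the values $w_t$ at the call's own updates sum to at most $W/0.3$. These updates contribute at most $1.5|I|W$ to each norm. If $U\neq\emptyset$, then $|I|\ge3$, so each half has size at most $2|I|/3$. The two current children have disjoint supports and initial radius sums at most $W$. By induction on $|I|$, they contribute at most $\frac{10}{3}|I|W$. This proves (8).

We prove the lemma by induction over time. The radii are valid initially because $|V'|\le1$, and children inherit valid radii. Consider a correction $(t,\sigma)$ that ends a phase, with $t$ in the half $H$. We claim that the executed trajectory $x$ satisfies

$$|g_t(x)-g_t(\bar x)|\le w_t/10.\tag{9}$$

If $U_H$ is empty, the difference is zero. Otherwise, $\rho_H$ is finite because $t\notin U_H$. By (8), both norms of the child's displacement are at most $5n^2\eta\rho_H=\rho_H/20$. There are two cases.

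- If $t$ is an anchor of the child, then $w_t\ge\rho_H$. The difference in (9) is at most $(1+\eta)w_t/20$.
- If $t$ is not an anchor, then $w_t>\eta\rho_H$, and the child has not changed $y_t$. The difference is at most $\eta\rho_H/20\le w_t/20$.

This proves (9). Together with (3), it gives

$$-w_t\le\sigma g_t(\bar x)<w_t/10-\epsilon.$$

Thus $w_t>\epsilon/2$, and Lemma 5(b) applies. ∎

**Lemma 7.** *Each call has at most $\Lambda^2$ phases, where $\Lambda=400n^3\ln(2n/\epsilon)$.*

*Proof.* We count only the call's own updates, using two observations.

*(i) If $t\in H$ is updated, at most one point of $(U\cup\{s,s'\})\cap H$ has radius at least $w_t/\eta$.* Otherwise $\rho_H\ge w_t/\eta>w_t$, and Step 1 would have placed $t$ in $U_H$.

*(ii) In a run of consecutive updates within a set $P\subseteq U$, at most $\Lambda-1$ satisfy $w_t>\eta\max_{i\in P}w_i$.* By Lemma 5(a), the sum of the radii on $P$ starts at no more than $n$ and never increases during the run. Each such update multiplies it by at most $1-0.3\eta/n$. By Lemma 6, it exceeds $\epsilon/2$ before every update. The number of such updates is therefore at most $1+\frac{n}{0.3\eta}\ln(2n/\epsilon)\le\Lambda-1$.

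If $s,s'$ lie in different halves, let $P=U$. If they lie in the same half, let $P$ be the part of $U$ in the other half. By (i), all updates occur in $P$. Call an update *large* if $w_t>\eta\max_{i\in P}w_i$, and *small* otherwise. By (ii), there are at most $\Lambda-1$ large updates.

Consider a run of consecutive small updates. Let $t^*$ have the largest radius in $P$ at its start. During the run, $t^*$ is never updated and remains largest, because all points other than the updated one receive the same increment. Each update in the run thus has $w_{t^*}\ge w_t/\eta$.

- If $s,s'$ lie in the same half, let $P'=P\setminus\{t^*\}$. Every update of the run lies in $P'$, and $t^*$ is the one point permitted by (i).
- If $s,s'$ lie in different halves, let $P'$ be the part of $U$ in the half not containing $t^*$. The other half contains both $t^*$ and an anchor, so by (i) every update of the run lies in $P'$. The anchor in the half of $P'$ is the one point permitted by (i).

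In both cases, every update in the run has $w_t>\eta\max_{i\in P'}w_i$. By (ii), the run has length at most $\Lambda-1$.

There are at most $\Lambda$ maximal runs. The total number of updates is at most $(\Lambda-1)+\Lambda(\Lambda-1)=\Lambda^2-1$. ∎

**Theorem 2.** *For every admissible potential and every valid human, the main algorithm reaches an accepted trajectory after at most*

$$\big(600\,n^3\ln(2n/\epsilon)\big)^{2\lceil\log_2n\rceil-2}$$

*corrections.*

*Proof.* Let $B_k$ be the largest number of corrections passed to a call with $|I|\le2^{k+1}$. Then $B_0=0$, since two anchors leave no room for $U$.

In each phase, a call passes at most $2B_{k-1}$ corrections to its children and handles at most one itself. Lemma 7 gives $B_k\le\Lambda^2(2B_{k-1}+1)$, so $B_k+1\le(2\Lambda^2)^k$. The initial call receives every correction, and for it we may take $k=\lceil\log_2n\rceil-1$. ∎

### D. Comparison of the Bounds

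Let $\mathcal C(N,\epsilon)$ be the least $k$ for which some randomized robot receives at most $k$ corrections with probability at least $1/2$, for every admissible potential and every valid human.

**Corollary 1.**

*(a) For fixed $N\ge6$ and $\epsilon\to0$,*

$$L^{\lfloor\log_2n\rfloor-1-o(1)}\le\mathcal C(N,\epsilon)\le L^{2\lceil\log_2n\rceil-2+o(1)}.$$

*(b) For all sufficiently large $N$, uniformly over $L\ge N$, we have $\mathcal C(N,\epsilon)=L^{\Theta(\log N)}$.*

*(c) There are no constants $0<\delta\le1$ and $C$ such that $C\,r^{1-\delta}(NL)^C$ corrections suffice, with probability $1/2$, for all $N$, $r$, $L\ge3$, admissible feature vectors, weights in the unit ball and valid humans.*

*Proof.* Theorem 1 with $r=\lceil50Db^D\rceil$ gives $\mathcal C\ge\lfloor b^D/N\rfloor$. Together with Theorem 2, this proves (a). It also proves (b), since $b\ge\sqrt L$ when $L\ge N$ and $N$ is large.

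For (c), fix $N\ge6$ with $D\delta>C$, take the same $r$, and let $L\to\infty$. Theorem 1 requires $L^{D-o(1)}$ corrections, whereas the proposed bound is $O(L^{D(1-\delta)+C})$. ∎

## V. Conclusion

For a scalar waypoint robot with a potential of small curvature, the choice of correction times determines whether features are needed for a polynomial bound. Random times allow learning from $O(N\log(N/\epsilon))$ corrections with no features. When the human chooses the time, the best exponent of $\log(1/\epsilon)$ is of order $\log N$. In the weighted-feature setting, the linear dependence on $r$ attained by cutting planes cannot be replaced by a smaller power, even at the cost of any fixed polynomial in the horizon and $\log(1/\epsilon)$.

## Appendix A. Proof of Lemma 1

Put $\gamma=M^{-1/4}$. We first choose the vectors so that each is at distance at least $\gamma$ from the span of any $2Z$ or fewer others.

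Draw them independently and uniformly from the unit ball of $\mathbb R^{r_0}$. The orthogonal complement of any such span contains a subspace of dimension $r_0/2$. The product of two unit balls of dimension $r_0/2$ lies in a ball of radius $\sqrt2$. Comparing volumes, the projection of an independent vector onto that subspace has norm below $\gamma$ with probability at most

$$(2\gamma)^{r_0/2}\le M^{-r_0/10}=M^{-5DZ}.$$

Here we used $M^{1/20}\ge2$. There are at most $(M^{2D})^{2Z+1}<M^{5DZ}$ choices of a knot and a set of at most $2Z$ other knots. Hence suitable vectors exist.

Condition on the coefficients that the procedure has read. Each index was determined by earlier values, so $\theta$ is a Gaussian conditioned on at most $2Z$ linear equations. Its component orthogonal to the corresponding vectors keeps its original distribution. An unread coefficient is therefore Gaussian with standard deviation at least $\gamma/\sqrt{10r_0}$. It falls in a given interval of length $4/M$ with probability at most

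$$\frac4M\cdot\frac{\sqrt{10r_0}}{\gamma\sqrt{2\pi}}\le6\sqrt{r_0}\,M^{-3/4}\le M^{-1/2},$$

where the last step uses $r_0\le50Z^2$ and (5). ∎

## Appendix B. Discussion

*A. Scope of the Lower Bound.* Theorem 1 applies to any broader model that contains these instances, including one that allows larger curvature or also permits averaged corrections. It is a worst-case, high-accuracy statement with large constants. It limits what can be proved from the descent assumption alone, and it makes no claim that real users scan a trajectory in this order.

*B. Scope of the Upper Bound.* The proof of Theorem 2 also works when each waypoint has its own admissible potential. It relies on small curvature, scalar waypoint inputs and single-waypoint corrections. We have not proved an upper bound of this form for general dynamics or for averaged corrections.

*C. The Remaining Gap.* When $N+2=2^{D+1}$, Corollary 1 places the exponent of $\log(1/\epsilon)$ between $D$ and $2D$. We do not know its exact value.
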